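\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \bfseries On the optimal rate of convergence in a recurrent regression model when the regression function is smoother than the recursion}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
Regression functions are studied which pass $k$ past inputs of dimension $d$ through a $q$--smooth recursion with an $r$--dimensional hidden state, and which themselves have smoothness $p\geq q\geq1$. The exponent of the minimax rate is determined. For uniform design and $2\leq r\leq kd$ it is that of a $p$--smooth function of
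\[
d+\min\Big\{kd,\ \frac{pr}{q},\ r+\frac{(kd-r)(p-q)}{q(q-1)}\Big\}
\]
variables, where the last term is omitted for $q=1$. For a scalar state the corresponding number is $d+1$, and for the least favourable design it is $d+\min\{kd,pr/q\}$. In particular, two hidden coordinates can suffice to bring back the full curse of dimensionality. The lower bounds are matched by the recurrent neural network estimate of Kohler and Krzy\.zak.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
Kohler and Krzy\.zak (2023) analysed a time series whose regression function is obtained by feeding the last $k$ inputs through a recursion with a scalar hidden state. If the two functions which define the model have smoothness $q$, their recurrent neural network estimate converges, up to a logarithmic factor, with the rate $n^{-2q/(2q+d+1)}$. Here $d$ is the dimension of a single input.

The hidden state is never observed, so $q$ describes a representation of the regression function. The function itself may have a much higher smoothness $p$. One would therefore like to replace $q$ by $p$ in the rate and still avoid the curse of dimensionality. We determine how much of this improvement is possible, both for a scalar state and for a state with several coordinates.

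\subsection{A regression problem with a hidden state}
Fix $d,k,r\in\N$ and real numbers $p\geq q\geq1$. We assume $r\leq kd$, since a state of dimension $kd$ can already store all $k$ past inputs. Given $H:[0,1]^d\times\R^r\to\R^r$ and $G:[0,1]^d\times\R^r\to\R$, set $Z_0=0$ and
\begin{equation}
\label{eq1}
\begin{split}
Z_j(x_1,\dots,x_j)&=H\big(x_j,Z_{j-1}(x_1,\dots,x_{j-1})\big)\qquad(j=1,\dots,k),\\
m(x_1,\dots,x_{k+1})&=G\big(x_{k+1},Z_k(x_1,\dots,x_k)\big).
\end{split}
\end{equation}
Let $(X_t)_{t\in\Z}$ and $(\epsilon_t)_{t\in\Z}$ be two independent i.i.d.\ sequences with values in $[0,1]^d$ and $\R$, where
\begin{equation}
\label{eq2}
\EXP\{\epsilon_t\}=0\quad\mbox{and}\quad\EXP\{\exp(c_1\epsilon_t^2)\}<\infty
\end{equation}
for some $c_1>0$. Write $W_t=(X_{t-k},\dots,X_t)$ for the window at time $t$ and $\PROB_W$ for its distribution, and let $Y_t=m(W_t)+\epsilon_t$. An estimate $m_n$ is computed from $(X_1,Y_1),\dots,(X_n,Y_n)$. Its risk
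\[
\Risk(m_n,m)=\EXP\int|m_n-m|^2\,d\PROB_W
\]
is the excess mean squared error in predicting $Y_t$ from $W_t$ for $t>n+k$.

Let $\|\cdot\|_\gamma$ be the H\"older norm of order $\gamma$ (see Subsection \ref{se1sub5}), and fix a sufficiently large constant $C$. The data determine $m$ only on the support of $\PROB_W$, so we specify where $m$ is to be smooth. For a closed set $S\subseteq[0,1]^d$ let $\M(S)$ consist of all functions (\ref{eq1}) such that
\begin{itemize}
\item $\|G\|_q\leq C$ and $\|H\|_q\leq C$,
\item $m$ agrees on $S^{k+1}$ with a function $\bar m:[0,1]^{(k+1)d}\to\R$ satisfying $\|\bar m\|_p\leq C$.
\end{itemize}
For $p=q$ the second condition follows from the first, up to the value of the constant. The case $r=1$, $p=q$ is the model of Kohler and Krzy\.zak (2023).

\subsection{Main results}
Set
\[
\bar d=d+\min\{kd,\,pr/q\}
\]
and
\begin{equation}
\label{eq3}
d^*=\begin{cases}
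d+1&\mbox{if }r=1,\\[1mm]
\bar d&\mbox{if }r\geq2\mbox{ and }(kd\geq qr\mbox{ or }p\geq q^2),\\[1mm]
d+r+\dfrac{(kd-r)(p-q)}{q(q-1)}&\mbox{if }r\geq2,\ kd<qr\mbox{ and }p<q^2.
\end{cases}
\end{equation}
For $r\geq2$ this is the number given in the abstract. Theorems \ref{th1} and \ref{th2} show that the minimax risk over $\M([0,1]^d)$ with uniform design is
\[
n^{-\frac{2p}{2p+d^*}+o(1)}.
\]
They also show that $d^*$ has to be replaced by $\bar d$ if the worst case over all sets $S$ and all designs on $S$ is taken.

In the scalar model the known rate $n^{-2/(2+d/q+1/q)}$ can thus be improved, for long windows and arbitrary designs, to $n^{-2/(2+d/p+1/q)}$ and no further. If $m$ is smooth on the whole cube, the last $q$ can be replaced by $p$ as well. This follows from the intermediate value theorem, and it is special to $r=1$.

Our main contribution is the value of $d^*$ for $r\geq2$. For the lower bound we construct a recursion whose state can reach very many small targets, but passes through each of them only slowly. A rough function $G$ supported on the targets then produces a smooth $m$. For the upper bound in the third case of (\ref{eq3}) we use a quantitative Sard theorem to show that no recursion does essentially better.

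\subsection{Discussion of related results}
Stone (1982) found the optimal rate for smooth functions without further structure. Rates for compositions of smooth functions were obtained by Juditsky, Lepski and Tsybakov (2009) in supremum norm, and for neural networks by Bauer and Kohler (2019), Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026). Kurisu, Fukami and Koike (2022) proved minimax bounds for compositions in time series. Jiao, Wang and Yan (2024) showed that recurrent networks attain Stone's rate, with the dimension of the whole window, for mixing data. These rates are expressed either in the smoothness of the components or in that of the regression function. In our problem such bounds place the effective dimension between $d+r$ and $\min\{(k+1)d,\,p(d+r)/q\}$. We know of no earlier minimax bounds which use both kinds of smoothness together.

Several of our tools are classical. Smooth maps which send nested cubes onto the branches of a tree go back to Whitney (1935) and Kaufman (1979). What we need in addition is a tree such that a sum of $k$ of its points comes near a target only if all $k$ points lie on terminal branches. The bound on near-critical values is due to Yomdin (1983). Choosing interpolation points by repeatedly doubling a determinant is the barycentric spanner method of Awerbuch and Kleinberg (2008). Reconstructing a function from selected initial segments of its argument resembles the cross approximation of Oseledets and Tyrtyshnikov (2010). Tables are stored in networks by the bit extraction technique of Bartlett, Maiorov and Meir (1998), as in Yarotsky (2018).

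\subsection{Notation}
\label{se1sub5}
For $\gamma\geq1$, the norm $\|f\|_\gamma$ is the maximum of the supremum norms of all partial derivatives of $f$ of order less than $\gamma$ and of the H\"older constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of order $\lceil\gamma\rceil-1$. For vector-valued $f$ we take the maximum over the components. We write $|z|$ for the maximum norm of a vector, $e_i$ for the unit vectors and $\vol$ for Lebesgue measure.

The letter $c$ denotes positive constants which may differ from place to place. They may depend on $d,k,r,p,q,C$, on the distribution of $\epsilon_t$ and on other parameters which are held fixed, but never on $n$, $m$, $S$ or the design.

Cubes have sides parallel to the axes. The local coordinates of a cube $P=a+[0,s]^D$ are $\xi_P(x)=(x-a)/s$, and its middle half is $\xi_P^{-1}([1/4,3/4]^D)$. In each dimension $D$ we fix a $C^\infty$ function $\varphi:\R^D\to[0,1]$ which has compact support in $(0,1)^D$ and equals one on $[1/4,3/4]^D$, and we set $\varphi_P=\varphi\circ\xi_P$. If $s\leq1$ and the derivatives of $f$ of order $i$ are bounded by $A\cdot s^{-i}$ on a convex domain for $i=0,\dots,\lceil\gamma\rceil$, then
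\begin{equation}
\label{eq4}
\|f\|_\gamma\leq c\cdot A\cdot s^{-\gamma}.
\end{equation}

\subsection{Outline of the paper}
Section \ref{se2} recalls the estimate. Section \ref{se3} states the lower and upper bounds, and Section \ref{se4} contains the proofs.

\section{A recurrent neural network estimate}
\label{se2}
We use the networks of Kohler and Krzy\.zak (2023) with two blocks of $L$ layers and $K$ neurons per layer. Let $\sigma(y)=\max\{y,0\}$ act componentwise. Starting from $f^{(L)}(0)=0$, define vectors $f^{(l)}(t)\in\R^K$ for $t=1,\dots,k+1$ by
\begin{align*}
f^{(1)}(t)&=\sigma\big(\mathbf w_0+\mathbf w_1x_t+\bar{\mathbf w}_1f^{(L)}(t-1)\big),\\
f^{(L+1)}(t)&=\sigma\big(\mathbf w_{L+1}f^{(L)}(t)+\bar{\mathbf w}_2f^{(L)}(t-1)\big),\\
f^{(l)}(t)&=\sigma\big(\mathbf w_lf^{(l-1)}(t)\big)\qquad(2\leq l\leq2L,\ l\neq L+1).
\end{align*}
The weights are arbitrary real matrices of the appropriate sizes. The value of the network at $(x_1,\dots,x_{k+1})$ is a linear combination of the components of $f^{(2L)}(k+1)$. Denote the class of these functions by $\F(K,L)$.

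Let $\tilde m_n\in\F(K,L)$ be a measurable choice for which
\[
\frac1{n-k}\sum_{t=k+1}^n|Y_t-\tilde m_n(W_t)|^2
\]
is within $1/n$ of its infimum over the class. With $\beta_n=c_2\log n$ the estimate is
\begin{equation}
\label{eq5}
m_n=\max\{-\beta_n,\min\{\beta_n,\tilde m_n\}\}.
\end{equation}

\section{Main results}
\label{se3}

\begin{theorem}
\label{th1}
Let $1\leq r\leq kd$ and $1\leq q\leq p$, and let the $\epsilon_t$ be standard normal. The infima below are taken over all estimates.

\noindent
a) Let $X_t$ be uniformly distributed on $[0,1]^d$. For every $\zeta>0$ there is $c_3>0$ such that for all $n\geq2$
\[
\inf_{m_n}\ \sup_{m\in\M([0,1]^d)}\Risk(m_n,m)\geq c_3\cdot n^{-\zeta}\cdot n^{-\frac{2p}{2p+d^*}}.
\]
If $kd>qr$ or $p>q^2$, the factor $n^{-\zeta}$ can be replaced by $(\log n)^{-c_4}$. If $r=1$, it can be omitted.

\noindent
b) For every $n$ there are a finite set $S\subseteq[0,1]^d$ and a distribution of $X_t$ on $S$ such that
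\[
\inf_{m_n}\ \sup_{m\in\M(S)}\Risk(m_n,m)\geq c_5\cdot n^{-\frac{2p}{2p+\bar d}}.
\]
\end{theorem}

\begin{theorem}
\label{th2}
Let $1\leq r\leq kd$ and $1\leq q\leq p$, and assume (\ref{eq2}). Let $X_t$ have any distribution on a closed set $S\subseteq[0,1]^d$. Set $d^\circ=d^*$ if $S=[0,1]^d$, and $d^\circ=\bar d$ otherwise. Define $m_n$ by (\ref{eq5}) with a sufficiently large constant $K$ and
\[
L=\Big\lceil n^{\frac{d^\circ}{2(2p+d^\circ)}}\Big\rceil .
\]
Then for all $n\geq2k+2$
\[
\sup_{m\in\M(S)}\Risk(m_n,m)\leq c_6\cdot(\log n)^{c_7}\cdot n^{-\frac{2p}{2p+d^\circ}}.
\]
\end{theorem}

\noindent
\textbf{Remark 1.} If $r\geq2$ and $p\geq q\cdot\max\{q,kd/r\}$, then $d^*=(k+1)d$. In this case the recursive structure does not improve Stone's exponent at all. If instead $r\geq2$ and $kd\geq r\cdot\max\{q,p/q\}$, the rate is $n^{-2/(2+d/p+r/q)}$. The additional smoothness of $m$ is then of full use in the $d$ directions of the input and of no use in the $r$ directions of the state. The third case of (\ref{eq3}) is a separate regime, in which the uniform design can be strictly easier than the worst one. For example, $d=1$, $k=3$, $r=q=2$ and $p=3$ give $d^*=7/2$ and $\bar d=4$.

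\medskip\noindent
\textbf{Remark 2.} For $r\geq2$ the functions used in Theorem \ref{th1} have the form
\[
G\big(x_{k+1},\,b(x_1)+\dots+b(x_k)\big),
\]
and $b$ may be revealed to the statistician. So the difference between $r=1$ and $r=2$ already appears for two uncoupled scalar recursions with a common function $G$.

\medskip\noindent
\textbf{Remark 3.} The theorems determine the exponent of $n$ for fixed $k$. They do not determine the factors of smaller order, and the constants, including $K$, depend on $k$.

\section{Proofs}
\label{se4}

\subsection{Auxiliary results for the lower bounds}
We begin with a version of Assouad's argument for overlapping windows.

\begin{lemma}
\label{le1}
Let the $\epsilon_t$ be standard normal. Let $\psi_1,\dots,\psi_N$ be measurable functions with $|\psi_i|\leq\Delta$ for which the sets $\{\psi_i\neq0\}$ are disjoint. Assume $n\Delta^2\leq N$ and $\int\psi_i^2\,d\PROB_W\geq a\Delta^2/N$ for all $i$. Set $m_\omega=\sum_i\omega_i\psi_i$ for $\omega\in\{-1,1\}^N$. Then every estimate satisfies
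\[
\max_\omega\Risk(m_n,m_\omega)\geq e^{-4}a\Delta^2/4.
\]
\end{lemma}

\noindent
\textbf{Proof.} We may add $X_{1-k},\dots,X_0$ to the data. Since $\sum_i\int\psi_i^2\,d\PROB_W\leq\Delta^2$, at least $N/2$ indices satisfy $\int\psi_i^2\,d\PROB_W\leq2\Delta^2/N$. Fix such an $i$, and let $\PROB$ and $\PROB'$ be the distributions of the data for two sign vectors which differ only at $i$. Given the inputs, the responses are independent and normal. Hence the Kullback--Leibler divergence is $2n\int\psi_i^2\,d\PROB_W\leq4$, which implies $\int\min\{d\PROB,d\PROB'\}\geq e^{-4}/2$ (Lemma 2.6 in Tsybakov (2009)). Because $|m_n-\psi_i|^2+|m_n+\psi_i|^2\geq2\psi_i^2$, the set $\{\psi_i\neq0\}$ contributes at least $(e^{-4}/2)\cdot a\Delta^2/N$ to the mean of the two risks. Average over the other signs and sum over $i$. \hfill$\Box$

\medskip
Fix a compactly supported $C^\infty$ function $\chi:\R\to\R$ with $\chi(y)=y$ on $[-1,1]$, and let it act componentwise. If $b:[0,1]^d\to\R^r$ satisfies $\|b\|_q\leq1/k$, then
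\begin{equation}
\label{eq6}
H(x,z)=\chi(z)+b(x)\quad\mbox{gives}\quad\|H\|_q\leq C\quad\mbox{and}\quad Z_k=\sum_{t=1}^kb(x_t).
\end{equation}
The next lemma is the central construction. In it $\delta$ is roughly $s^\theta$, so the bound in (i) is far smaller than the one suggested by the chain rule.

\begin{lemma}
\label{le2}
Let $2\leq r\leq kd$, $\theta>q$ and $\theta\geq kd/r$. For an integer $\nu\geq2$ set $v=2^{-r\nu}$. Then there are a $C^\infty$ function $b:[0,1]^d\to\R^r$ with $\|b\|_q\leq1/k$, numbers $\delta$ and $s$ with
\[
\nu^{-c}v^\theta\leq\delta\leq1\quad\mbox{and}\quad\nu^{-c}v\leq s\leq1,
\]
and $v^{-kd}$ points $z_\alpha\in\R^r$ at mutual distance at least $\delta$ with the following property. For every $\alpha$, every $M\in\N$ and every cube $V\subseteq[1/4,3/4]^r$ of side $1/(2M)$, the function
\[
\Psi_{\alpha,V}(x_1,\dots,x_k)=\varphi_V\Big(\frac{b(x_1)+\dots+b(x_k)-z_\alpha}{\delta}\Big)
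\]
\begin{itemize}
\item[(i)] has partial derivatives of order $i$ bounded by $c\cdot(M/s)^i$ for $i\leq\lceil p\rceil$,
\item[(ii)] equals one on a set of volume at least $c\cdot s^{kd}M^{-r}$.
\end{itemize}
The constants do not depend on $\nu$, $M$, $\alpha$ or $V$.
\end{lemma}

\noindent
\textbf{Proof.} \textit{In the first step} we choose the scales. Apply $y\mapsto\lfloor qy/\theta\rfloor$ repeatedly to $\nu$ until zero is reached. In reverse order this gives integers $0=\nu_0<\dots<\nu_J=\nu$ with $1\leq J\leq c\log\nu$. Set $\nu_{J+1}=\nu$. Then
\begin{equation}
\label{eq7}
q\nu_j-\theta\nu_{j-1}\leq\theta\qquad(j=1,\dots,J+1).
\end{equation}
Let $\Lambda=rJ+1$, and let $0<\kappa\leq1/(32k^2)$ be a constant chosen below. For a level $l\in\{1,\dots,\Lambda\}$ and $j=\lceil l/r\rceil$ define
\[
g_l=2^{\nu_j-\nu_{j-1}},\qquad B_l=g_l^{kd},\qquad\lambda_l=\kappa^j\,2^{-\theta r\nu_{j-1}}.
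\]
Level $l$ will move the state in direction $e_l$, where the index is read modulo $r$. Note that $B_\Lambda=1$, $e_\Lambda=e_1$ and $\prod_lB_l=v^{-kd}$. Set
\[
\delta=\lambda_\Lambda/(32k^2)=\kappa^{J+1}v^\theta/(32k^2).
\]
From $\theta r\geq kd$ we get $\lambda_{l+r}\leq\kappa\lambda_l/B_l$ and $\lambda_\Lambda\leq\lambda_l/B_l$. Therefore, for every level $l$,
\begin{equation}
\label{eq8}
(k+1)\sum_{i\geq1:\ l+ir\leq\Lambda}\lambda_{l+ir}\leq\frac{\lambda_l}{8kB_l}
\qquad\mbox{and}\qquad(k+1)\delta\leq\frac{\lambda_l}{16kB_l}.
\end{equation}

\textit{In the second step} we define $b$. The only cube of level $0$ is $[0,1]^d$. Split the middle half of each cube of level $l-1$ into $(kg_l)^d$ congruent cubes, its children. These form the set $\mathcal P_l$ of cubes of level $l$. Their side is
\[
s_l=\prod_{i\leq l}(2kg_i)^{-1}\geq(2k)^{-rj}\,2^{-r\nu_j}\qquad(j=\lceil l/r\rceil).
\]
Put $s=s_\Lambda=(2k)^{-\Lambda}v$. The stated bounds on $\delta$ and $s$ follow from $J\leq c\log\nu$.

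Assign to every $P\in\mathcal P_l$ a pair $(t,i)\in\{1,\dots,k\}\times\{0,\dots,g_l^d-1\}$ in such a way that every pair occurs among the children of every cube of level $l-1$. Call $t(P)=t$ the type and $a(P)=i\cdot g_l^{d(t-1)}\in\{0,\dots,B_l-1\}$ the label of $P$. Let $\Pi_1,\dots,\Pi_k:\R^d\to\R^r$ be the linear maps for which $\sum_t\Pi_t\xi_t$ consists of the first $r$ components of $(\xi_1,\dots,\xi_k)\in\R^{kd}$. Define
\begin{equation}
\label{eq9}
b(x)=\sum_{l=1}^\Lambda\lambda_le_l\sum_{P\in\mathcal P_l}\varphi_P(x)\Big(1+\frac{a(P)}{4kB_l}\Big)
+\delta\sum_{P\in\mathcal P_\Lambda}\varphi_P(x)\,\Pi_{t(P)}\xi_P(x).
\end{equation}
The functions $\varphi_P$ of one level have disjoint supports. By (\ref{eq4}) and (\ref{eq7}),
\[
\|b\|_q\leq c\sum_{l=1}^\Lambda\lambda_ls_l^{-q}\leq c\cdot r\cdot2^{r\theta}\sum_{j\geq1}\big(\kappa(2k)^{qr}\big)^j.
\]
We fix $\kappa$, independently of $\nu$, so small that this is at most $1/k$.

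An address is a vector $\alpha=(\alpha_1,\dots,\alpha_\Lambda)$ with $\alpha_l\in\{0,\dots,B_l-1\}$. Set
\[
A_l^\alpha=k+\frac{\alpha_l}{4kB_l}\qquad\mbox{and}\qquad z_\alpha=\sum_{l=1}^\Lambda\lambda_lA_l^\alpha e_l.
\]
If two addresses first differ at level $l$, then by (\ref{eq8}) the corresponding points differ in direction $e_l$ by at least $\lambda_l/(8kB_l)\geq\delta$. We say that a tuple $(P_1,\dots,P_k)\in\mathcal P_\Lambda^k$ has address $\alpha$ if, for every $l$, the labels of the cubes of level $l$ which contain $P_1,\dots,P_k$ add up to $\alpha_l$.

\textit{In the third step} we show that $|\sum_tb(x_t)-z_\alpha|<\delta$ is possible only if $(x_1,\dots,x_k)\in P_1\times\dots\times P_k$ for a tuple with address $\alpha$. Set
\[
A_l=\sum_{t=1}^k\sum_{P\in\mathcal P_l}\varphi_P(x_t)\Big(1+\frac{a(P)}{4kB_l}\Big)\in[0,k+1/4].
\]
The last term in (\ref{eq9}) has norm at most $\delta$, so the assumption gives
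\[
\Big|\sum_l\lambda_l(A_l-A_l^\alpha)e_l\Big|<(k+1)\delta.
\]
Looking at direction $e_l$ and using (\ref{eq8}), we obtain the implication
\begin{equation}
\label{eq10}
A_i=A_i^\alpha\ \mbox{ for all }i<l\mbox{ with }i\equiv l\ (\mathrm{mod}\ r)
\quad\Longrightarrow\quad|A_l-A_l^\alpha|<\frac1{4kB_l}.
\end{equation}

We prove $A_l=A_l^\alpha$ for $l=1,\dots,\Lambda-1$ by induction. Assume this for all levels below $l$. Since $r\geq2$, the premise of (\ref{eq10}) holds for $l$ and also for $l+1$. The latter yields $A_{l+1}>k-1/4$. If some $x_t$ were outside all cubes of level $l+1$, we would have
\[
A_{l+1}\leq(k-1)\Big(1+\frac1{4k}\Big)<k-\frac34.
\]
So every $x_t$ lies in a cube of level $l+1$, and hence in the middle half of a cube of level $l$. It follows that $4kB_l(A_l-k)$ is the sum of the labels of these $k$ cubes of level $l$. This is an integer, and by (\ref{eq10}) it equals $\alpha_l$. The induction is complete. Its last step places every $x_t$ in a cube of level $\Lambda$, where all labels are zero. This proves the claim.

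\textit{In the fourth step} we verify (i) and (ii). On a tuple with address $\alpha$ write $\xi_t=\xi_{P_t}(x_t)$. Then (\ref{eq9}) gives
\[
\frac{\sum_tb(x_t)-z_\alpha}{\delta}=\Gamma(\xi):=32k^2\Big(\sum_{t=1}^k\varphi(\xi_t)-k\Big)e_1+\sum_{t=1}^k\varphi(\xi_t)\,\Pi_{t(P_t)}\xi_t.
\]
The map $\Gamma$ depends only on the types, so it is one of at most $k^k$ fixed $C^\infty$ maps. If some $\varphi(\xi_t)$ vanishes, the first component of $\Gamma(\xi)$ is negative. Hence $\varphi_V\circ\Gamma$ has compact support in $(0,1)^{kd}$, and its derivatives of order $i$ are bounded by $cM^i$. By the third step, $\Psi_{\alpha,V}$ vanishes outside the tuples with address $\alpha$. This proves (i).

Expand each $\alpha_l$ in base $g_l^d$. For $t=1,\dots,k$, descend through the levels by always choosing a child whose pair consists of $t$ and the $t$-th digit of $\alpha_l$. The resulting tuple has address $\alpha$ and $t(P_t)=t$. For this tuple and $\xi\in[1/4,3/4]^{kd}$, the vector $\Gamma(\xi)$ consists of the first $r$ components of $\xi$. Requiring it to lie in the middle half of $V$ gives (ii). \hfill$\Box$

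\subsection{Approximation results}
We use two known facts about polynomials.

\begin{lemma}
\label{le3}
Let $P\subseteq\R^D$ be a cube of side $s$. The constants below depend only on the dimensions and on a bound for the degree.

\noindent
a) If $\pi$ is a real polynomial and $E\subseteq P$ is measurable with $\vol(E)\geq\vol(P)/4$, then $\sup_P|\pi|\leq c\cdot\sup_E|\pi|$.

\noindent
b) Let $D\geq r$, let $\pi:\R^D\to\R^r$ be a polynomial map, and let $\varsigma_1(u)\geq\dots\geq\varsigma_r(u)$ be the singular values of its Jacobian matrix $\pi'(u)$. For all $\lambda_1\geq\dots\geq\lambda_r>0$ and $a>0$, the set $\pi(\{u\in P:\varsigma_i(u)\leq\lambda_i\mbox{ for all }i\})$ can be covered by
\[
c\cdot\Big(1+\sum_{i=1}^r\lambda_1\cdots\lambda_i\,(s/a)^i\Big)
\]
balls of radius $a$.
\end{lemma}

\noindent
\textbf{Proof.} Part a) is the Remez inequality of Brudnyi and Ganzburg (1973). Part b) is the quantitative Sard theorem of Yomdin (1983) for polynomials. See Corollary 7.4 in Yomdin and Comte (2004), together with the bound on covering numbers by variations in Chapter 3 of that book. \hfill$\Box$

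\begin{lemma}
\label{le4}
Let $\gamma\geq1$, let $P\subseteq\R^D$ be a cube of side $h\leq1$, and let $A\subseteq P$. There are at most $c$ points $y_i\in A$ and polynomials $\pi_i$ of degree less than $\gamma$, with coefficients bounded by $2h^{-\gamma}$, such that
\[
|\pi_i(\xi_P(y))|\leq c\qquad\mbox{and}\qquad\Big|f(y)-\sum_i\pi_i(\xi_P(y))f(y_i)\Big|\leq c\cdot\|f\|_\gamma\cdot h^\gamma
\]
for all $y\in A$ and all $f:P\to\R$ with $\|f\|_\gamma<\infty$. If $A$ is measurable and $\vol(A)\geq\vol(P)/2$, both inequalities hold for all $y\in P$.
\end{lemma}

\noindent
\textbf{Proof.} Let $\mathbf v(y)\in\R^Q$ list the monomials in $\xi_P(y)$ of degree less than $\gamma$. By Taylor's theorem,
\begin{equation}
\label{eq11}
|f(y)-\langle\mathbf a_f,\mathbf v(y)\rangle|\leq c\|f\|_\gamma h^\gamma\quad(y\in P)
\qquad\mbox{with}\quad|\mathbf a_f|\leq c\|f\|_\gamma.
\end{equation}
From the bounded set $\mathbf v(A)\cup\{h^\gamma e_1,\dots,h^\gamma e_Q\}$ choose a basis of $\R^Q$ whose absolute determinant is at least half the supremum. By Cramer's rule, every vector in this set has coordinates in $[-2,2]$ with respect to this basis. So the coordinates of $\mathbf v(y)$ are polynomials in $\xi_P(y)$ which have coefficients bounded by $2h^{-\gamma}$ and are bounded by $2$ on $A$. If $\vol(A)\geq\vol(P)/2$, they are bounded by $c$ on $P$ by Lemma \ref{le3} a). Insert the expansion of $\mathbf v(y)$ in (\ref{eq11}). The basis vectors of the form $h^\gamma e_i$ contribute at most $c\|f\|_\gamma h^\gamma$. The others have the form $\mathbf v(y_i)$, and (\ref{eq11}) at the points $y_i$ finishes the proof. \hfill$\Box$

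\medskip
For the rest of this subsection fix $m\in\M(S)$ and $h\in\{1/2,1/4,\dots\}$. We say that $u\in S^j$ is \emph{spanned} by $U\subseteq S^j$ if there are at most $c$ points $u_i\in U$ and numbers $|a_i|\leq c$ with
\[
\sup_{w\in S^{k+1-j}}\Big|m(u,w)-\sum_ia_i\,m(u_i,w)\Big|\leq c\cdot h^p.
\]
This relation is transitive, at the price of larger constants.

\begin{lemma}
\label{le5}
For each $j\in\{1,\dots,k\}$ there is a set $U_j\subseteq S^j$ which spans every point of $S^j$ and has at most $c\cdot h^{-(d^\circ-d)}\log(1/h)^{r+2}$ elements, where $d^\circ$ is as in Theorem \ref{th2}.
\end{lemma}

\noindent
\textbf{Proof.} Write $D=jd$, $Z=Z_j$ and $\delta=h^{p/q}$. Then $m(u,w)=f_w(Z(u))$, where $f_w$ is the composition of $G$ and $k-j$ copies of $H$ with inputs $w$. Since $q\geq1$, the chain rule gives $\|f_w\|_q\leq c$ and $\|Z\|_q\leq c$.

\textit{In the first step} we treat everything except the third case of (\ref{eq3}). Partition $[0,1]^D$ into cubes $P$ of side $h$, and apply Lemma \ref{le4} to $A=P\cap S^j$ and the functions $\bar m(\cdot,w)$. This gives a spanning set of size $ch^{-D}$. Alternatively, cover $[-C,C]^r$ by cubes $P$ of side $\delta$, and apply Lemma \ref{le4} to $A=P\cap Z(S^j)$ and the functions $f_w$. One preimage in $S^j$ of each selected point gives a spanning set of size $c\delta^{-r}=ch^{-pr/q}$. The smaller of these two sets settles the case $d^\circ=\bar d$.

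From now on $S=[0,1]^d$. If $r=1$, let $u(y)$, $y\in[0,1]$, parametrize affinely the segment from a minimizer to a maximizer of $Z$. For every $u$ there is $y$ with $Z(u)=Z(u(y))$, and then $m(u,\cdot)=m(u(y),\cdot)$. Lemma \ref{le4}, applied on $1/h$ intervals to the functions $y\mapsto m(u(y),w)$, gives a spanning set of size $c/h$.

\textit{In the second step} we prepare the remaining case, in which $q>1$ and $p<q^2$. By the first step we may assume $D>r$. Set $\tau=\delta/h\leq1$, and let $s$ be the largest power of two with $s^{q-1}\leq\tau$. Then $h\leq s\leq1$ because $p<q^2$. Partition $[0,1]^D$ into cubes of side $s$, and fix one of them, $P_0$. It suffices to span $P_0$ by
\begin{equation}
\label{eq12}
c\cdot(s/h)^r\log(1/h)^{r+2}
\end{equation}
points, since
\[
s^{-D}(s/h)^r\leq c\cdot h^{-r-\frac{(D-r)(p-q)}{q(q-1)}}\leq c\cdot h^{-(d^*-d)}.
\]

Let $\pi$ be the Taylor polynomial of $Z$ of degree $\lceil q\rceil-1$ at the centre of $P_0$. On $P_0$ we have
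\begin{equation}
\label{eq13}
|Z-\pi|\leq cs\tau\qquad\mbox{and}\qquad|Z'-\pi'|\leq c\tau.
\end{equation}
Let $\rho(u)$ be the maximum of $1$ and of the numbers $\tau^{-i}|\Theta(u)|$, where $1\leq i\leq r$ and $\Theta$ runs over the $i\times i$ minors of $\pi'$. Then $1\leq\rho\leq c\tau^{-r}$ on $P_0$. Partition $P_0$ into cubes $P$ of side $h$, and set $\rho(P)=\sup_P\rho$. Partition $\R^r$ into half-open cubes of side $\delta$, which we call cells.

\textit{In the third step} we prove two statements on the number of cells.
\begin{itemize}
\item[(A)] For $R\geq1$, the set $Z(\{u\in P_0:\rho(u)\leq2R\})$ meets at most $cR(s/h)^r\log(1/h)^r$ cells.
\item[(B)] If $E\subseteq P$ is a Borel set with $\vol(E)\geq\vol(P)/2$, then $Z(E)$ meets at least $c\rho(P)$ cells.
\end{itemize}

For (A), take $u\in P_0$ with $\rho(u)\leq2R$ and round each singular value $\varsigma_i(u)$ up to the next number $\lambda_i\in\{\tau,2\tau,4\tau,\dots\}$. At most $c\log(1/h)^r$ vectors $(\lambda_1,\dots,\lambda_r)$ arise in this way. By the Cauchy--Binet formula, $\varsigma_1\cdots\varsigma_i$ is at most a constant times the largest absolute $i\times i$ minor. Hence
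\[
\lambda_1\cdots\lambda_i\,\tau^{-i}\leq2^r\prod_{l\leq i}\max\{1,\varsigma_l(u)/\tau\}\leq cR.
\]
For each such vector, Lemma \ref{le3} b) with $a=s\tau$ covers the corresponding image under $\pi$ by $cR$ balls of radius $s\tau$. By (\ref{eq13}), the concentric balls of radius $cs\tau$ cover the image under $Z$. Each of them meets at most $c(s\tau/\delta)^r=c(s/h)^r$ cells. This proves (A).

Statement (B) is trivial if $\rho(P)=1$. Otherwise choose a minor $\Theta$ of order $i\geq1$ with $\sup_P|\Theta|=\rho(P)\tau^i$. By Lemma \ref{le3} a), we have $|\Theta|\geq c\rho(P)\tau^i$ outside a quarter of the volume of $P$, and hence on a subset of $E$ of volume at least $h^D/4$. By Fubini's theorem we can fix the $D-i$ variables which do not belong to the columns of $\Theta$ so that the resulting section $E'$ of this subset has $i$--dimensional volume at least $h^i/4$.

Let $\tilde\pi:\R^i\to\R^i$ consist of the components of $\pi$ which belong to the rows of $\Theta$, as functions of the free variables. Its Jacobian determinant is $\Theta$. By B\'ezout's theorem, each point has at most $q^i$ preimages at which $\Theta\neq0$. The area formula therefore gives
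\[
\vol(\tilde\pi(E'))\geq c\rho(P)\tau^ih^i=c\rho(P)\delta^i.
\]
By (\ref{eq13}), $Z-\pi$ varies on $P$ by at most $c\tau h=c\delta$. So if $Z(E)$ meets $N$ cells, then $\tilde\pi(E')$ is covered by $N$ cubes of side $c\delta$. Thus $N\geq c\rho(P)$, which is (B).

\textit{In the fourth step} we select the spanning set. For $z\in\R^r$ let $\mathbf v(z)\in\R^Q$ list the monomials of degree less than $q$ in the local coordinates of the cell containing $z$. We keep one basis of $\R^Q$ for every cell, initially $\delta^qe_1,\dots,\delta^qe_Q$. Call $u\in P_0$ good if all coordinates of $\mathbf v(Z(u))$ in the current basis of the cell containing $Z(u)$ lie in $[-2,2]$, and call it bad otherwise. The bad points form a Borel set.

As long as there is a cube $P$ whose set $E$ of bad points has volume at least $\vol(P)/2$, we carry out the following round. We mark $P$. For each cell met by $Z(E)$, we choose one $u\in E$ with $Z(u)$ in that cell. In the basis of the cell we then substitute $\mathbf v(Z(u))$ for a basis vector whose coefficient in $\mathbf v(Z(u))$ exceeds $2$ in absolute value. A cube may be used in several rounds.

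Each substitution at least doubles the absolute determinant of a basis. This determinant starts at $\delta^{qQ}$ and never exceeds $Q!$. So each cell undergoes at most $c\log(1/h)$ substitutions. By (B), a round with $R\leq\rho(P)<2R$ makes at least $cR$ substitutions, all of them in cells counted in (A). Hence there are at most $c(s/h)^r\log(1/h)^{r+1}$ such rounds. Summing over the at most $c\log(1/h)$ relevant values $R=1,2,4,\dots$, we see that the procedure stops and that the number of marked cubes is bounded by (\ref{eq12}).

At the end, the good points fill at least half of every cube $P$. By the last assertion of Lemma \ref{le4}, applied to the functions $m(\cdot,w)$, they span every point of $P_0$. For a good point $u$ we have
\[
\Big|\mathbf v(Z(u))-\sum_ia_i\,\mathbf v(Z(u_i))\Big|\leq2\delta^q,
\]
where the sum has at most $Q$ terms, $|a_i|\leq2$, the $u_i$ lie in marked cubes, and the $Z(u_i)$ lie in the same cell as $Z(u)$. By (\ref{eq11}) for $f_w$ and $\delta^q=h^p$, the point $u$ is spanned by the union of the marked cubes. Finally, each marked cube is spanned by at most $c$ of its points by Lemma \ref{le4}. These points together span $P_0$. \hfill$\Box$

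\begin{lemma}
\label{le6}
Let $X_t$ take values in $S$, let $K$ be a sufficiently large constant, and let
\[
L\geq c_8\cdot h^{-d^\circ/2}\log(1/h)^{r/2+2}
\]
with $c_8$ sufficiently large. Then there is $f\in\F(K,L)$ with $|f|\leq C$ and $\int|f-m|^2\,d\PROB_W\leq c\cdot h^{2p}$.
\end{lemma}

\noindent
\textbf{Proof.} \textit{In the first step} we describe $m$ by tables. Take nonempty sets $U_1,\dots,U_k$ from Lemma \ref{le5}, and let $U_0$ consist of the empty sequence. Partition $[0,1]^d$ into cubes $P$ of side $h$. For $j\leq k$ and $u\in U_{j-1}$, apply Lemma \ref{le4} to $A=S\cap P$ and the functions $\bar m(u,\cdot,w)$. Then use that the resulting points $(u,y_i)$ are spanned by $U_j$. This yields, uniformly in $x\in S\cap P$ and $w\in S^{k+1-j}$,
\[
m(u,x,w)=\sum_{i=1}^I\pi^{u,P}_{j,i}(\xi_P(x))\cdot m\big(\Phi_{j,i}(u,P),w\big)+O(h^p).
\]
Here $I$ is a constant and $\Phi_{j,i}(u,P)\in U_j$. The polynomials have degree less than $p$ and coefficients bounded by $ch^{-p}$, and their values for $x\in S\cap P$ are bounded by $c$. For $j=k+1$, Lemma \ref{le4} gives the same formula with the factors $m(\cdots)$ replaced by one. We may round all coefficients to integer multiples of $h^p$. Substituting these $k+1$ formulas into each other, we get on $S^{k+1}$
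\begin{equation}
\label{eq14}
m(x_1,\dots,x_{k+1})=\sum_{i_1,\dots,i_{k+1}=1}^I\ \prod_{j=1}^{k+1}\pi^{u_{j-1},P_j}_{j,i_j}(\xi_{P_j}(x_j))+O(h^p),
\end{equation}
where $P_j$ is any cube of the partition containing $x_j$ and $u_j=\Phi_{j,i_j}(u_{j-1},P_j)$.

Number the cubes and the elements of each $U_j$. Then the maps $\Phi_{j,i}$ and the coefficients form a bounded number of tables indexed by $(u,P)$. Each table has at most $ch^{-d^\circ}\log(1/h)^{r+2}$ rows. After an affine change of scale, its entries are nonnegative integers with $B\leq c\log(1/h)$ bits.

\textit{In the second step} we evaluate the sum in (\ref{eq14}) by a feedforward network of bounded width. This takes a bounded number of operations of the three kinds below. They are performed one after another, and intermediate values are carried along by $y=\sigma(y)-\sigma(-y)$.

\emph{Locating an input.} For $y\in[0,1]$ compute $a=(\sigma(y-1/2+\eta)-\sigma(y-1/2))/\eta$, replace $y$ by $2y-a$, and repeat this $\log_2(1/h)$ times. This gives the number of an interval of length $h$ containing $y$, and the local coordinate of $y$, unless $y\in\bigcup_i(ih-\eta,ih)$. These exceptional sets decrease to the empty set as $\eta\downarrow0$. So we can choose $\eta$ such that all $P_j$ and $\xi_{P_j}(x_j)$ are computed exactly outside a set of $\PROB_W$--measure at most $h^{2p}$.

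\emph{Reading a table.} For integers $y$ and $l$ we have
\[
1_{\{y=l\}}=\sigma(y-l+1)-2\sigma(y-l)+\sigma(y-l-1),
\]
and the leading bit of an integer $y\in[0,2^{l+1})$ is $\sigma(y-2^l+1)-\sigma(y-2^l)$. Consider a table with at most $R^2$ rows, where $R$ is a power of two. By extracting bits, write the row number as $Ri'+i''$ with $0\leq i',i''<R$. For each value of $i'$, concatenate the $R$ corresponding entries into one integer with $RB$ bits. In $R$ stages, accumulate the sum over $l$ of the $l$-th of these integers times $1_{\{i'=l\}}$. In $RB$ further stages, remove the bits of this sum one by one. For a bit $a$ which belongs to the $l$-th entry, add $\sigma(a+1_{\{i''=l\}}-1)$, multiplied by its place value within that entry, to the result. The total depth is at most $cRB\leq ch^{-d^\circ/2}\log(1/h)^{r/2+2}$.

\emph{Multiplying.} The product of two numbers in $[-1,1]$ can be computed up to an error $a\leq1/2$ with bounded width and depth $c\log(1/a)$, by the construction in Proposition 3 of Yarotsky (2017). The sum in (\ref{eq14}) is a fixed polynomial in a bounded number of quantities of size at most $ch^{-p}$. After rescaling, depth $c\log(1/h)$ therefore suffices to compute it up to an error $h^p$.

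Clipping the output to $[-C,C]$ takes one more layer, and the resulting network has the required error.

\textit{In the third step} we place this network in $\F(K,L)$. At time $t$ the first layer holds the constant $1$, the input $x_t$ and, through the recurrent connection, the preceding inputs. These numbers are nonnegative, so the layers $2,\dots,L$ can copy them. At time $k+1$ the second block thus receives the whole window. It evaluates the feedforward network, with the constant neuron supplying the biases and any unused layers computing the identity. \hfill$\Box$

\subsection{A bound on the error of the least squares estimate}
The following inequality is of the same type as the one underlying Theorem 1 in Kohler and Krzy\.zak (2023).

\begin{lemma}
\label{le7}
Assume (\ref{eq2}) and $|m|\leq C$. Let $K$ be constant, $L\leq n$ and $n$ sufficiently large. For every $f\in\F(K,L)$ with $|f|\leq C$, the estimate (\ref{eq5}) satisfies
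\[
\Risk(m_n,m)\leq c\cdot\frac{(\log n)^6L^2}{n}+c\int|f-m|^2\,d\PROB_W.
\]
\end{lemma}

\noindent
\textbf{Proof.} Let $Y_t'=m(W_t)+\epsilon_t1_{\{|\epsilon_t|\leq\beta_n/2\}}$, so that $|Y_t'|\leq\beta_n$, and let $m'$ be the regression function of $Y_t'$ on $W_t$. By (\ref{eq2}) we have $|m'-m|\leq c/n$, and the event $\Omega=\{Y_t=Y_t'\mbox{ for }t=1,\dots,n\}$ has probability at least $1-c/n$. Write
\[
\mathcal E(g)=\int|g-m'|^2\,d\PROB_W,\qquad
\hat{\mathcal E}_{T}(g)=\frac1{\#T}\sum_{t\in T}\big(|g(W_t)-Y_t'|^2-|m'(W_t)-Y_t'|^2\big).
\]
Split $T=\{k+1,\dots,n\}$ into its residue classes $T_0,\dots,T_k$ modulo $k+1$. Within one class the pairs $(W_t,Y_t')$ are i.i.d. Let $D_i$ be the supremum of $\mathcal E(g)-2\hat{\mathcal E}_{T_i}(g)$ over the truncations $g$ of functions in $\F(K,L)$. Theorem 11.4 in Gy\"orfi et al.\ (2002) gives
\[
\PROB\{D_i>y\}\leq14\,\mathcal N\Big(\frac{y}{80\beta_n}\Big)\exp\Big(-\frac{c\,ny}{\beta_n^4}\Big)\qquad(y>0),
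\]
where $\mathcal N$ is the largest empirical $L_1$ covering number of the truncated class.

Unfolded in time, our networks are feedforward networks with at most $cL$ weights and $cL$ layers. By Bartlett et al.\ (2019), their pseudo-dimension is at most $cL^2\log n$. Lemma 9.2 and Theorem 9.4 in Gy\"orfi et al.\ (2002) then give $\log\mathcal N(y/(80\beta_n))\leq cL^2(\log n)^2$ for $y\geq1/n$. Integration yields $\EXP\max\{D_i,0\}\leq c(\log n)^6L^2/n$.

On $\Omega$ truncation does not increase the empirical risk. Also, $\hat{\mathcal E}_T$ is a convex combination of the $\hat{\mathcal E}_{T_i}$. So on $\Omega$
\[
\mathcal E(m_n)\leq\max_iD_i+2\hat{\mathcal E}_T(f)+2/n.
\]
We have $\EXP\hat{\mathcal E}_T(f)=\mathcal E(f)$, and both $\mathcal E(m_n)$ and $|\hat{\mathcal E}_T(f)|$ are always at most $4\beta_n^2$. Taking expectations and using $|m'-m|\leq c/n$ proves the lemma. \hfill$\Box$

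\subsection{Proof of Theorem \ref{th1}}
Set $\theta_0=\max\{kd/r,\,p/q\}$, so that $\bar d=d+pkd/(q\theta_0)$.

\textit{In the first step} we prove a family of lower bounds for uniform design and $r\geq2$. Let $\theta$ and $\mu\geq0$ satisfy
\begin{equation}
\label{eq15}
\theta>q,\qquad\theta\geq kd/r,\qquad q(\theta+\mu)\geq p(1+\mu).
\end{equation}
We claim that the minimax risk over $\M([0,1]^d)$ is at least
\begin{equation}
\label{eq16}
c\cdot(\log n)^{-c}\cdot n^{-\frac{2p}{2p+d'}},\qquad\mbox{where}\quad d'=d+\frac{p(kd+r\mu)}{q(\theta+\mu)}.
\end{equation}

Apply Lemma \ref{le2} with the smallest $\nu\geq2$ for which $v_*:=v^{q(\theta+\mu)}\leq n^{-p/(2p+d')}$. Then $\nu\leq c\log n$ and $v_*\geq cn^{-p/(2p+d')}$. Set $M=\lceil v^{-\mu}\rceil$ and $\eta=1/\lceil v_*^{-1/p}\rceil$. Partition $[1/4,3/4]^r$ into $M^r$ congruent cubes $V$, and $[0,1]^d$ into cubes $P$ of side $\eta$. Define $H$ by (\ref{eq6}) and, for signs $\omega$,
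\[
G_\omega(x,z)=\Delta\sum_{\alpha,V,P}\omega_{\alpha,V,P}\,\varphi_P(x)\,\varphi_V\Big(\frac{z-z_\alpha}{\delta}\Big).
\]
The summands have disjoint supports. The regression function is
\[
m_\omega=\sum_{\alpha,V,P}\omega_{\alpha,V,P}\,\psi_{\alpha,V,P}\qquad\mbox{with}\quad
\psi_{\alpha,V,P}=\Delta\,\varphi_P(x_{k+1})\,\Psi_{\alpha,V}(x_1,\dots,x_k).
\]
By (\ref{eq4}), Lemma \ref{le2} (i) and (\ref{eq15}),
\[
\|G_\omega\|_q+\|m_\omega\|_p\leq c\Delta\big((M/\delta)^q+(M/s)^p+\eta^{-p}\big)\leq\Delta\cdot\nu^{c_9}/v_*
\]
for a suitable constant $c_9>0$. So for $\Delta=\nu^{-c_9}v_*$ all $m_\omega$ belong to $\M([0,1]^d)$.

The number of summands is
\[
N=v^{-kd}M^r\eta^{-d}\geq v_*^{-d'/p}\geq nv_*^2\geq n\Delta^2,
\]
and Lemma \ref{le2} (ii) gives
\[
\int\psi_{\alpha,V,P}^2\,d\PROB_W\geq c\Delta^2s^{kd}M^{-r}\eta^d\geq\nu^{-c}\Delta^2/N.
\]
Now (\ref{eq16}) follows from Lemma \ref{le1}.

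\textit{In the second step} we deduce part a). Let $r\geq2$. If $kd>qr$ or $p>q^2$, then $\theta_0>q$, and the choice $\theta=\theta_0$, $\mu=0$ gives $d'=\bar d=d^*$. In the other cases it suffices to make $d'$ arbitrarily close to $d^*$ subject to (\ref{eq15}).
\begin{itemize}
\item If $\theta_0=q$, take $\mu=0$ and let $\theta\downarrow q$. Then $d'\to\bar d=d^*$.
\item If $\theta_0<q$ and $p>q$, take $\mu=(q^2-p)/(p-q)$ and let $\theta\downarrow q$. Here $q(q+\mu)=p(1+\mu)$ and $1+\mu=q(q-1)/(p-q)$, so
\[
d'\to d+\frac{kd+r\mu}{1+\mu}=d+r+\frac{(kd-r)(p-q)}{q(q-1)}=d^*.
\]
\item If $\theta_0<q$ and $p=q$, fix $\theta>q$ and let $\mu\to\infty$. Then $d'\to d+r=d^*$.
\end{itemize}

For $r=1$ the classical construction applies. Let $H(x,z)$ be the first component of $x$. Let $G_\omega=\Delta\sum_P\omega_P\varphi_P$, where $P$ runs over a partition of $[0,1]^{d+1}$ into cubes of side $\eta=1/\lceil n^{1/(2p+d+1)}\rceil$ and $\Delta=c\eta^p$ with small $c$. Then (\ref{eq4}) and Lemma \ref{le1} give the assertion.

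\textit{In the third step} we prove part b). Set
\[
g=\Big\lceil n^{\frac{p}{q\theta_0(2p+\bar d)}}\Big\rceil\qquad\mbox{and}\qquad\tilde g=\big\lceil g^{q\theta_0/p}\big\rceil\geq g.
\]
There is an $r\times kd$ matrix $A$ with entries in $[-1,1]$ such that
\begin{equation}
\label{eq17}
|Ay|\geq c\cdot g^{1-kd/r}\qquad\mbox{for all }y\in\Z^{kd}\mbox{ with }0<|y|<g.
\end{equation}
For $kd=r$ take the identity. For $kd>r$ choose the entries independently and uniformly. Then $\PROB\{|Ay|<a\}\leq(a/|y|)^r$, and the sum of these bounds over $y$ is at most $ca^rg^{kd-r}$. This is less than one if $a$ is a small multiple of $g^{1-kd/r}$.

Fix disjoint closed cubes $P_1,\dots,P_{k+1}\subseteq[0,1]^d$ which do not depend on $n$. For $t\leq k$ let $S_t$ consist of the points of $P_t$ with local coordinates in $\{0,1/g,\dots,(g-1)/g\}^d$. Define $S_{k+1}\subseteq P_{k+1}$ in the same way with $\tilde g$. Let $S$ be the union of these sets, and let the design be the mean of the $k+1$ uniform distributions on them.

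Gluing $k$ affine maps by fixed cut-off functions, we obtain $b$ with $\|b\|_q\leq1/k$ and
\[
\sum_{t=1}^kb(x_t)=c\cdot A\big(\xi_{P_1}(x_1),\dots,\xi_{P_k}(x_k)\big)\qquad(x_1\in P_1,\dots,x_k\in P_k).
\]
Define $H$ by (\ref{eq6}). By (\ref{eq17}), the $g^{kd}$ points of $Z_k(S_1\times\dots\times S_k)$ are the centres of disjoint cubes $V$ of side $cg^{-\theta_0}$. The points of $S_{k+1}$ are the centres of disjoint cubes $P$ of side $c/\tilde g$. Set
\[
G_\omega(x,z)=\Delta\sum_{V,P}\omega_{V,P}\,\varphi_P(x)\,\varphi_V(z),\qquad\Delta=c_{10}\cdot g^{-q\theta_0}.
\]
If $c_{10}\leq1$ is small enough, then $\|G_\omega\|_q\leq1$ by (\ref{eq4}). Moreover, $|m_\omega|\leq\Delta\leq2^pc_{10}\tilde g^{-p}$, and the points of $S^{k+1}$ have mutual distance at least $c/\tilde g$. Placing one bump at each of these points, we see that for small $c_{10}$ the function $m_\omega$ agrees on $S^{k+1}$ with a function $\bar m$ satisfying $\|\bar m\|_p\leq1$. Thus $m_\omega\in\M(S)$.

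There are $N=g^{kd}\tilde g^d\geq g^{q\theta_0\bar d/p}\geq n\Delta^2$ summands. Each of them has absolute value $\Delta$ at a window of probability $(k+1)^{-(k+1)}/N$. Lemma \ref{le1} gives the lower bound $c\Delta^2\geq c\,n^{-2p/(2p+\bar d)}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
The risk is at most $(\beta_n+C)^2$, so we may assume that $n$ is large. Let $h$ be the largest power of two not exceeding $n^{-1/(2p+d^\circ)}(\log n)^{r+5}$. Since $d^\circ\geq2$, the depth $L$ satisfies the condition of Lemma \ref{le6}. Inserting the network of Lemma \ref{le6} into Lemma \ref{le7}, we obtain for every $m\in\M(S)$
\[
\Risk(m_n,m)\leq c\cdot\frac{(\log n)^6L^2}{n}+c\cdot h^{2p}\leq c_6\cdot(\log n)^{c_7}\cdot n^{-\frac{2p}{2p+d^\circ}}.
\]
\hfill$\Box$

\end{document}
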